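# The Cost of Searching for a Dependent Pair in Active Sequential Change Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Of $K$ initially independent sources, only $m$, chosen adaptively, can be sampled at each time. At an unknown time an unknown pair becomes dependent, while all marginals stay the same. If the mean time to false alarm must be at least $\gamma$, the optimal delay is $\log\gamma/I$ to first order, whatever $K$ and $m$ are. This paper studies the remaining term, the cost of finding the pair. Suppose that $m=o(K)$ grows faster than every power of $\log K$. Then every policy has an additional delay of at least
$$\Big(\frac{1-\rho}{2}+o(1)\Big)\frac{K^2}{m^2}\,\frac{\log m}{I},$$
where $\rho$ is the maximal correlation of the pair, provided that $\gamma$ is of larger order than this quantity. A round robin policy that repeatedly splits and merges blocks of sources attains this order under both Pollak's and Lorden's criteria, uniformly in $\gamma$. Under Pollak's criterion it attains the exact constant for symmetric binary sources, and comes within a factor $1+O(\rho)$ of it for weakly correlated Gaussian sources. The factor $\log m$ disappears when $m=O(\log K)$.

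## I. Introduction

When many data streams are monitored with few sensors, a change has to be located before it can be confirmed. For a change in the marginal distribution of one stream, Xu, Mei and Moustakides [2] showed that cyclic sampling loses only a bounded amount of delay when the number of streams is fixed. Veeravalli, Fellouris and Moustakides [3] established first-order optimality in general finite models with controlled sensing. A recent survey is [4].

Chaudhuri, Fellouris and Tajer [1] considered changes in dependence, which are invisible unless the right sources are sampled together. They gave conditions under which their Round Robin CUSUM policy is first-order optimal, and a delay bound whose second term grows with the number of subsets visited. In their simulations, sampling triples was sometimes worse and sometimes better than sampling pairs. Their open questions include a finer description of the optimal delay and the regime of many sources.

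We address these two questions for a single unknown dependent pair. Here first-order theory cannot measure the value of additional sensors, since $\log\gamma/I$ is the same for every $m\ge2$. A sample of $m$ sources contains about $m^2/2$ pairs, which suggests a search time of order $(K/m)^2$. We prove that this is correct for $m=O(\log K)$. For larger budgets two other effects appear.

The first is an extra factor $\log m$. One step screens about $m^2/2$ pairs, but can revisit only $m/2$ prescribed disjoint pairs. Following up individual pairs therefore pays only after their odds have grown by a factor of about $m$, which takes $\log m/I$ joint observations.

The second is that adaptivity helps long before any pair stands out. Sources with similar observations can be kept together, and then the dependent pair is sampled more often than a typical pair. We prove that no policy gains more than a factor $1/(1-\rho)$ in this way, and that this factor is attained for symmetric binary sources.

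Finding a correlated pair from complete data is Valiant's light bulb problem [5]. Grouping similar vectors is the idea of locality-sensitive hashing [6], where it saves computation rather than observations. Dagan and Shamir [7] studied correlation detection under memory and communication limits. Castro, Lugosi and Savalle [8] studied it under a total budget of measurements, with no limit per time instant. These results do not determine the search cost considered here.

Section II formulates the problem. Section III states the lower bound, and Section IV presents the policy and its optimality. Section V treats binary and Gaussian sources, and Section VI concludes. The proofs are in the appendices.

We write $[K]=\{1,\dots,K\}$, $1_A$ for the indicator vector of $A$, and $\operatorname{avg}_e$ for the average over all pairs $e\subset[K]$. An unmarked norm is Euclidean, $L^2$ or operator norm, according to its argument. Unless stated otherwise, constants $C$ depend only on the distributions and may change from line to line.

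## II. Problem Formulation

### A. Multi-channel change-point model

The vectors $X_t=(X_t^1,\dots,X_t^K)$, $t\ge1$, are independent. For $t\le\nu$ their coordinates are i.i.d. with law $\mu$. For $t>\nu$ the coordinates $X_t^e$ of one pair $e$ have density $\ell$ with respect to $\mu\otimes\mu$. The other coordinates remain i.i.d. with law $\mu$, independently of $X_t^e$. We denote this law by $\mathbb P_\nu^e$, and the law without a change by $\mathbb P_\infty$.

### B. Sampling and stopping rules

Let $U_0,U_1,\dots$ be independent uniform variables used for randomization. A policy consists of sets $S_t\subset[K]$ of size $m$ and a stopping time $T\ge1$ for the filtration
$$\mathcal F_t=\sigma(U_0,\dots,U_t,X_1^{S_1},\dots,X_t^{S_t}).$$
Each $S_t$ is $\mathcal F_{t-1}$-measurable and is defined also after $T$. A pair $e$ is *sampled* at time $t$ if $e\subset S_t$. Let $\Delta(\gamma)$ be the class of policies with $\mathbb E_\infty T\ge\gamma$.

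### C. Change detection criteria

The delays of Pollak [9] and Lorden [10] are
$$D_{\rm P}=\max_e\sup_\nu\mathbb E_\nu^e[T-\nu\mid T>\nu],\qquad D_{\rm L}=\max_e\sup_\nu\operatorname{ess\,sup}\mathbb E_\nu^e[(T-\nu)^+\mid\mathcal F_\nu].$$
The criterion of [1] conditions on part of $\mathcal F_\nu$, so its maximum over $e$ lies between these two. We study the optimal *excess delays*
$$\mathcal E_{\rm P}=\inf_{\Delta(\gamma)}D_{\rm P}-\frac{\log\gamma}{I},\qquad \mathcal E_{\rm L}=\inf_{\Delta(\gamma)}D_{\rm L}-\frac{\log\gamma}{I},$$
where $I=\iint\ell\log\ell$. Unmarked integrals are with respect to $\mu$ or $\mu\otimes\mu$.

### D. Distributional assumptions

The density $\ell$ is fixed, symmetric, positive and not almost everywhere equal to one. It satisfies
$$\int\ell(x,y)\,\mu(dy)=1\ \text{ for all }x,\qquad \iint\big(\ell^2+(\log\ell)^2\big)<\infty .$$
Thus $\log\ell$ has finite variance both before and after the change. We set $I_0=-\iint\log\ell>0$ and $b=-\log\iint\sqrt\ell>0$.

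The *maximal correlation* $\rho$ is the norm of the operator on $L^2(\mu)$ with kernel $\ell-1$. This operator is compact and self-adjoint. If $\rho$ were $1$, a nonconstant $f$ would satisfy $f(x)=\pm f(y)$ almost everywhere, because $\ell>0$. Hence $\rho<1$. For a function $g$ with $|g|\le1$ and $\int g=0$, put
$$\rho_g=\iint g(x)g(y)\ell(x,y),\qquad \rho_*=\sup_g\rho_g\in[0,\rho].$$

Asymptotic statements refer to $K\to\infty$ with
$$\frac{\log m}{\log\log K}\to\infty,\qquad \frac Km\to\infty. \tag{1}$$
The relevant time scale is
$$W=\frac{K^2}{m^2}\,\frac{\log m}{I}.$$
Under (1) we have $\log K=o(W)$.

## III. Universal Asymptotic Lower Bound

The main step limits how quickly any policy can collect observations of the affected pair.

**Proposition 1.** *Fix $\lambda>1/(1-\rho)$ and $\delta\in(0,1/2)$. Let $n=\lfloor(1-2\delta)\log m/I\rfloor$, and let $\tau_e$ be the $n$th time at which $e$ is sampled. Under (1), uniformly over policies and integers $t\le W$,*
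$$\operatorname{avg}_e\mathbb P_0^e(T\wedge\tau_e\le t)\le\frac{\lambda t}{(1-2\delta)W}+2\lambda\,\mathbb P_\infty(T\le t)+o(1).$$

*Proof:* See Appendix B.

To explain the constant, consider the matrix of likelihood ratios of all pairs, divided by $m$. Its norm $\lambda$ on sets of $m$ sources bounds the advantage of any choice of $S_t$ over a random choice. Each observation adds a matrix of norm about $\rho\lambda$ at most. Lemma A.1 shows that, while the likelihood ratios stay below $m^{1-\delta}$, the *sum* of these increments obeys the same bound. This gives $\lambda\le1+\rho\lambda$.

**Theorem III.1 (Universal asymptotic lower bound).** *If (1) holds and $\gamma/W\to\infty$, then*
$$\mathcal E_{\rm L}\ge\mathcal E_{\rm P}\ge\Big(\frac{1-\rho}{2}-o(1)\Big)W.$$

*Proof:* See Appendix B.

There is no upper limit on the growth of $\gamma$.

## IV. Round Robin Split-and-Merge Policy

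### A. Description of the policy

The parameters are a prime $r$, a number $\varepsilon\in(0,1/2)$, and a function $g$ as in Section II-D. Put $m'=2\lfloor m/2\rfloor$.

Relabel the sources by a uniformly random permutation. Add the fewest simulated sources, independent with law $\mu$, that make the total a multiple of $r^2m'$. Divide the labels into $r^2$ equal groups, indexed by the points of the plane $\mathbb F_r^2$. A *unit* is the union of the groups on a line. There are $r^2+r$ units, and every pair lies in at least one. Each unit has $Gm'$ sources, where $G\sim K/(rm)$. When a step needs fewer than $m$ real sources, additional ones are sampled and ignored.

The units are visited cyclically. A visit has three phases.

1. **Screening.** Partition the unit into $G$ blocks of size $m'$, and put $n_+=\lceil(1+3\varepsilon)\log m/I\rceil$. Perform $\lceil(1+\varepsilon)(1-\rho_g)Gn_+\rceil$ rounds of the following kind.
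   - Sample each block once. Give each source a random sign with mean $g(x)$, where $x$ is its observation.
   - Sort each block by sign, breaking ties uniformly at random, and split it into two equal halves.
   - Merge the $2G$ halves into new blocks by a uniformly random perfect matching.

   List the pairs whose likelihood ratio in this phase ever reaches $m^{1+2\varepsilon}$, keeping at most $\lceil G^2m^{1-\varepsilon}\rceil$ of them.

2. **Selection.** Take $\lceil3\log K/b\rceil$ new observations of every listed pair, $m'/2$ pairs at a time. The *candidate* $\hat e$ is the pair with the largest new likelihood ratio, or an arbitrary pair if the list is empty.

3. **Confirmation.** Sample $\hat e$ repeatedly. Let $Z_k$ be the log-likelihood ratio of the first $k$ observations of this phase. End the visit as soon as
$$Z_k\le(1-\alpha)\max_{0\le j\le k}Z_j-d, \tag{2}$$
where
$$\alpha=\frac{I_0}{I+2c_-},\qquad c_-=\iint(\log\ell)^-,\qquad d=\log\frac{K}{1-\iint\ell^{1-\alpha}}.$$

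The first two phases form the *search*, which is padded to a deterministic length $t_0$. A statistic $Y_t$ starts at zero and is constant during searches. During confirmations it follows the CUSUM recursion
$$Y_t=\big(Y_{t-1}+\log\ell(X_t^{\hat e})\big)^+.$$
The alarm is raised at $T=\inf\{t:Y_t\ge\log\gamma\}$.

The statistic is not reset between visits. With rule (2), the evidence retained from a misleading pre-change history compensates for the time needed to leave a wrong candidate.

### B. Performance analysis

**Theorem IV.1 (False alarm control).** *The policy belongs to $\Delta(\gamma)$ for every $\gamma>1$.*

*Proof:* See Appendix C.

**Theorem IV.2 (Asymptotic upper bound on detection delay).** *Under (1), uniformly in $\gamma>1$, the policy satisfies*
$$D_{\rm P}\le\frac{\log\gamma}{I}+\frac{1-\rho_g}{2}\big(1+O(\varepsilon+r^{-1})+o(1)\big)W,$$
$$D_{\rm L}\le\frac{\log\gamma}{I}+(1-\rho_g)\big(1+O(\varepsilon+r^{-1})+o(1)\big)W,$$
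*where the constants in $O(\cdot)$ are absolute.*

*Proof:* See Appendix D.

### C. Asymptotic optimality

**Theorem IV.3 (Optimal excess delay).** *If (1) holds and $\gamma/W\to\infty$, then*
$$\frac{1-\rho}{2}-o(1)\le\frac{\mathcal E_{\rm P}}{W}\le\frac{1-\rho_*}{2}+o(1),\qquad \mathcal E_{\rm P}\le\mathcal E_{\rm L}\le(1-\rho_*+o(1))W.$$
*In particular, both excess delays are of order $W$. If $\rho_*=\rho$, then $\mathcal E_{\rm P}\sim(1-\rho)W/2$.*

*Proof:* Combine Theorems III.1, IV.1 and IV.2. After letting $K\to\infty$, let $\varepsilon\to0$, $r\to\infty$ and $\rho_g\to\rho_*$. ∎

### D. Non-asymptotic bounds

A different search gives a bound for every sampling budget.

**Theorem IV.4.** *For all $2\le m\le K$ and $\gamma>(K/m)^2$,*
$$\frac{K^2}{8m^2}-C\le\mathcal E_{\rm P}\le\mathcal E_{\rm L}\le C\,\frac{K^2}{m^2}\log\Big(2+\frac{m}{\log K}\Big).$$

*Proof:* See Appendix E.

For $m=O(\log K)$ the excess delay is therefore of order $(K/m)^2$. Consequently, the first condition in (1) cannot be replaced by $m\to\infty$. For $m=2$, the theorem shows that a term linear in the number of pairs, as in the bound of [1], is unavoidable.

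## V. Change in Correlation

### A. Binary sources

Let $\mu$ be uniform on $\{-1,1\}$ and $\ell(x,y)=1+\rho xy$, where $0<\rho<1$. The maximal correlation is $\rho$, and $g(x)=x$ shows that $\rho_*=\rho$.

**Corollary V.1.** *Under the conditions of Theorem IV.3,*
$$\inf_{\Delta(\gamma)}D_{\rm P}=\frac1I\left[\log\gamma+\Big(\frac{1-\rho}{2}+o(1)\Big)\frac{K^2}{m^2}\log m\right].$$

### B. Gaussian sources

Let $\mu=N(0,1)$, and let the affected pair be jointly Gaussian with correlation $\rho\in(0,1)$. This is the single-pair case of [1, Section VI]. Here $I=-\frac12\log(1-\rho^2)$ and $\iint\ell^2=(1-\rho^2)^{-1}$. Mehler's expansion shows that the maximal correlation is $\rho$. Sheppard's formula gives $\rho_g=\frac2\pi\arcsin\rho$ for $g=\operatorname{sign}$.

**Corollary V.2.** *Under the conditions of Theorem IV.3,*
$$\frac{1-\rho}{2}-o(1)\le\frac{\mathcal E_{\rm P}}W\le\frac{\arccos\rho}{\pi}+o(1).$$

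The ratio of the two constants is $1+O(\rho)$ as $\rho\to0$. It is below $1.7$ at the value $\rho=0.7$ simulated in [1].

## VI. Concluding Remarks and Future Directions

The cost of locating a dependent pair is of order $(K/m)^2$ for small budgets and $(K/m)^2\log m$ in regime (1). In the latter regime its constant is governed by the maximal correlation, and is determined exactly for symmetric binary sources under Pollak's criterion.

Three gaps remain. Under Lorden's criterion, and under that of [1], our bounds differ by a factor of two even for binary sources. The exact Gaussian constant is not determined for fixed $\rho$. The transition between $m\asymp\log K$ and regime (1) is also open. It would further be of interest to treat many affected pairs and interactions of higher order.

## Appendix A. Some Useful Lemmas for the Lower Bound

Let $\mathcal V_h$ be the set of vectors in $(\{0\}\cup[1/h,1])^K$ with at most $m$ nonzero entries.

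**Lemma A.1.** *Fix $\kappa>0$, and let $h\ge\log K$ be sufficiently large in terms of $\kappa$. Let $(X_s)$ be adapted to a filtration $(\mathcal G_s)$, with $X_s\sim\mu^{\otimes K}$ independent of $\mathcal G_{s-1}$. Let $\xi$ be a symmetric kernel with $|\xi|\le h$ and $\int\xi(x,y)\mu(dy)=0$ for all $x$, and let $\Xi$ be its operator. Let $M_1,\dots,M_t$, $t\le K^3$, be predictable symmetric $K\times K$ matrices with nonnegative entries and zero diagonal. Put $N=\sum_sM_s$. Suppose that, almost surely,*

1. *$\|M_s\|\,\|\Xi\|\le\kappa$, and the row sums of $M_s$ are at most $h$;*
2. *the entries of $N$ are at most $h^{-42}$, and $1_A^\top N1_A\le h|A|$ whenever $|A|\le m$.*

*Define $\Gamma(i,j)=\sum_sM_s(i,j)\xi(X_s^i,X_s^j)$. With probability at least $1-13K^{-2}$,*
$$u^\top\Gamma u\le(\kappa+O(1/h))\|u\|^2\quad\text{for all }u\in\mathcal V_h,$$
*where the implied constant depends only on $\kappa$.*

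The proof replaces $u$ by a small random sample of its support, a device familiar from graph property testing [11].

*Proof:* **Step 1: an event that does not depend on $u$.** Put $q=h^{-16}$. For $\Lambda\subset[K]$ let $\hat u=q^{-1}1_\Lambda$ and
$$c_{s,i}(x)=\sum_jM_s(i,j)\,\hat u_j\,\xi(x,X_s^j).$$
Write $c=c^0+f+c^\infty$ by restricting $c$ to the regions $|c|\le h^{-9}$, $h^{-9}<|c|\le3h^2$ and $|c|>3h^2$, respectively. Also define
$$f'_{s,j}=\sum_iM_s(i,j)\,\Xi f_{s,i}.$$
For any of these arrays $\phi$, put
$$R_i(\phi)=\sum_s\Big(\phi_{s,i}(X_s^i)-\int\phi_{s,i}\Big),\qquad V(\phi)=\sum_{s,i}\|\phi_{s,i}\|^2.$$
We have $\int c_{s,i}=\int f'_{s,i}=0$. Condition 1 gives $|f'|\le3h^4$ and $V(f')\le\kappa^2V(f)$.

Given $\mathcal G_{s-1}$ and $X_s^\Lambda$, all functions with time index $s$ are determined, and the variables $X_s^i$, $i\notin\Lambda$, are i.i.d. Moreover, $\|c^0_{s,i}\|_\infty^2\le h^{-8}(M_s\hat u)_i$. Iterating Hoeffding's lemma therefore gives, for $A'$ disjoint from $\Lambda$,
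$$\mathbb E\exp\Big(h^4\sum_{i\in A'}R_i(c^0)-\tfrac12\,1_{A'}^\top N\hat u\Big)\le1.$$
Next use $e^y\le1+y+(1+|y|)y^2/2$ for $|y|\le1$, and average over a sign for each source. For $\phi\in\{f,f'\}$ this gives
$$\mathbb E\Big[\exp\big(-\tfrac12(1+h^{-1})h^{-12}V(\phi)\big)\prod_{i\notin\Lambda}\cosh\big(h^{-6}R_i(\phi)\big)\Big]\le1.$$
Apply Markov's inequality at levels $K^{|\Lambda|+|A'|+2}$ and $K^{|\Lambda|+2}$, respectively, and note that $\sum_\Lambda K^{-|\Lambda|}\le e$. With probability at least $1-13K^{-2}$, simultaneously for all $\Lambda$, $A'$ and $\phi\in\{f,f'\}$,
$$h^4\sum_{i\in A'}R_i(c^0)\le\tfrac12\,1_{A'}^\top N\hat u+(|\Lambda|+|A'|+2)h, \tag{3}$$
$$\sum_{i\notin\Lambda}\log\cosh\big(h^{-6}R_i(\phi)\big)\le\tfrac12(1+h^{-1})h^{-12}V(\phi)+(|\Lambda|+2)h.$$
For $|y|\le1$ and real $x$, the series for the Legendre transform of $\log\cosh$ gives $xy\le\log\cosh x+(1+y^2)y^2/2$. Take $y=h^{-6}\theta w_i$, where $\theta\in\{\kappa,\kappa^2\}$ and $w\in[0,2]^K$ vanishes on $\Lambda$. On the same event,
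$$\sum_iw_iR_i(\phi)\le(1+h^{-1})\Big(\frac{V(\phi)}{2\theta}+\frac{\theta\|w\|^2}{2}\Big)+\frac{(|\Lambda|+2)h^{13}}{\theta}. \tag{4}$$

**Step 2: sampling the support.** Fix an outcome in this event. Fix $u\in\mathcal V_h$ with support $A$ and $a=|A|$, so that $ah^{-3}\le\|u\|^2/h$. If $a\le1/q$, condition 2 gives $u^\top\Gamma u\le h^{-25}\|u\|^2$. Assume from now on that $a>1/q$.

Include each $j$ in $\Lambda$ independently with probability $qu_j$. Write $\mathsf P$ and $\mathsf E$ for this auxiliary randomness, and set
$$w_j=\frac{u_j\,\mathbf 1\{j\notin\Lambda\}}{1-qu_j}.$$
Then $\mathsf E\hat u=\mathsf Ew=u$, $\|w\|^2\le(1+h^{-1})\|u\|^2$, and
$$\mathsf E(|\Lambda|+2)h^{13}\le3\|u\|^2/h.$$

Define $z_{s,i}$ as $c_{s,i}$ with $w$ in place of $\hat u$, so that $|z|\le2h^2$. For fixed $s,i,x$, the difference $c_{s,i}(x)-z_{s,i}(x)$ is a sum of independent centered terms. Each is bounded by $h^{-25}$, and their total variance is at most $(2/q)h^2\cdot h^{-42}\cdot h=2h^{-23}$. Bernstein's inequality gives
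$$\mathsf P\big(|c_{s,i}(x)-z_{s,i}(x)|>h^{-10}\big)\le e^{-h^2}. \tag{5}$$
There are at most $K^4\le e^{4h}$ indices $(s,i)$, and all functions involved are bounded by $h^{18}$. Hence the exceptional events in (5) contribute $O(h^{-3})$ to each expected sum below.

**Step 3: bounding $V(f)$.** Where $f\ne0$, we have $f=c$ and $|f|>h^{-9}$. Thus $fz\ge(1-h^{-1})f^2$ outside the exceptional event in (5). By symmetry of $\xi$,
$$\sum_jw_jR_j(f')=\sum_{s,i}\int f_{s,i}\,z_{s,i}.$$
Apply (4) with $\phi=f'$ and $\theta=\kappa^2$, and use $V(f')\le\kappa^2V(f)$:
$$(1-h^{-1})\,\mathsf EV(f)\le\tfrac12(1+h^{-1})\,\mathsf EV(f)+\big(\tfrac12\kappa^2+O(1/h)\big)\|u\|^2.$$
It follows that
$$\mathsf EV(f)\le(\kappa^2+O(1/h))\|u\|^2. \tag{6}$$

**Step 4: conclusion.** Since $\Gamma$ has zero diagonal,
$$u^\top\Gamma u=\mathsf E\,w^\top\Gamma\hat u=\mathsf E\sum_iw_i\big(R_i(c^0)+R_i(f)+R_i(c^\infty)\big).$$
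For the first term, apply (3) with $A'=\{i\in A\setminus\Lambda:R_i(c^0)>0\}$. Since $w_i\le2$ and $\mathsf E\,1_A^\top N\hat u\le ha$, this term is at most $7ah^{-3}$. By (4) with $\theta=\kappa$ and by (6), the second term is at most $(\kappa+O(1/h))\|u\|^2$. The third is $O(h^{-3})$ by (5), because $|z|\le2h^2$. ∎

**Lemma A.2.** *Let $M$ be a symmetric matrix with nonnegative entries, supported on $m$ indices, with row sums at most $H$, where $H\ge1$. Let $0<\epsilon<1$ and $h\ge(H/\epsilon)^{1/\epsilon}$. If $u^\top Mu\le\lambda_0\|u\|^2$ on $\mathcal V_h$, then $\|M\|\le\lambda_0/(1-\epsilon)+2\epsilon$.*

*Proof:* Let $\psi\ge0$ be a unit Perron vector. If $\psi_i$ and $\psi_j$ differ by a factor greater than $H/\epsilon$, then $\psi_i\psi_j\le(\epsilon/H)(\psi_i^2+\psi_j^2)$. Such pairs contribute at most $2\epsilon$ to $\psi^\top M\psi=\|M\|$.

Partition the positive coordinates into classes by placing $\log\psi_i$ in a uniformly shifted grid of mesh $\log h$. Each remaining pair falls in one class with probability at least $1-\epsilon$. The restriction of $\psi$ to a class is a multiple of a vector in $\mathcal V_h$. Summing over classes and averaging gives $(1-\epsilon)(\|M\|-2\epsilon)\le\lambda_0$. ∎

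**Lemma A.3.** *For large $K$ there is a symmetric density $\ell'$ with $\int\ell'(x,y)\mu(dy)=1$ for all $x$, such that $0<\ell'\le2\log^4K$, $\|\ell'-\ell\|_1=O(\log^{-2}K)$, and the maximal correlation of $\ell'$ tends to $\rho$.*

*Proof:* Put $\eta=\log^{-2}K$, $\ell_0=(1-\eta)(\ell\wedge\eta^{-2})$ and $a(x)=1-\int\ell_0(x,y)\mu(dy)\in[\eta,1]$. Then $a\le\eta+a_0$, where $a_0(x)=\int(\ell(x,y)-\eta^{-2})^+\mu(dy)\le1$ and $\int a_0\le\eta^2\iint\ell^2$. Hence $\int a=O(\eta)$ and $\int a^2=O(\eta^2)$. Take
$$\ell'(x,y)=\ell_0(x,y)+\frac{a(x)a(y)}{\int a}.$$
It has the required marginals and upper bound, and $\|\ell'-\ell\|_1\le2\int a$. Finally, $\|\ell'-\ell\|_2\le\|\ell-\ell_0\|_2+\int a^2/\int a\to0$, and this norm dominates the operator norm. ∎

## Appendix B. Proof of the Universal Asymptotic Lower Bound

### A. Proof of Proposition 1

Since $1+\rho\lambda<\lambda$, we can fix $\rho'>\rho$, $\lambda_0$ and $\epsilon\in(0,1/3]$ such that
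$$1+\rho'\lambda<\lambda_0,\qquad \frac{\lambda_0}{1-\epsilon}+2\epsilon\le\lambda.$$
Put $H=\log^2K$, $h=(H/\epsilon)^{1/\epsilon}$ and $B=m^{1-\delta}$. Take $\ell'$ from Lemma A.3, and let $\xi=\ell'-1$. By (1), for large $K$,
$$\|\Xi\|\le\rho',\qquad \ell'\le h,\qquad n\lambda\le h,\qquad nB/m\le h^{-42}.$$

**Weights.** Every pair starts *live*, with weight $L_e(0)=1$. At time $s\le t$, do the following.

1. Set $M_s^\circ(i,j)=L_{ij}(s-1)/m$ for live pairs in $S_s$, and zero otherwise.
2. Call a source *congested* if its row sum in $M_s^\circ$ exceeds $H$. Retire the live pairs in $S_s$ that contain a congested source. Let $M_s$ be $M_s^\circ$ with these entries set to zero.
3. *Update* each remaining live pair in $S_s$ by multiplying its weight by $\ell'(X_s^e)$. Leave all other weights unchanged.
4. Retire each pair that has had $n$ updates or whose weight exceeds $B$.

The matrices $M_s$ are predictable. Each $L_e$ is a $\mathbb P_\infty$-martingale bounded by $Bh\le m$.

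**A uniform bound on the weights.** For $0\le k\le n$, let $L^{[k]}(s)$ be the matrix of weights with each entry frozen after its $k$th update, and with zero diagonal. Let $\zeta$ be the first $s\le t$ at which
$$u^\top L^{[k]}(s)\,u\le\lambda_0m\|u\|^2\quad\text{for all }k\le n,\ u\in\mathcal V_h \tag{7}$$
fails, or $\infty$ if there is none. The bound holds at $s=0$, even with $1$ in place of $\lambda_0$. We claim that
$$\mathbb P_\infty(\zeta\le t)\le13nK^{-2}. \tag{8}$$

For $s\le\zeta$ we have $M_s\le L^{[n]}(s-1)/m$ entrywise. Lemma A.2 then gives $\|M_s\|\le\lambda$. Sorting the updates of each pair by their order gives, entrywise,
$$\sum_{s\le\zeta\wedge t}M_s\le\frac1m\sum_{k<n}L^{[k]}\big((\zeta\wedge t)-1\big).$$
By (7), the quadratic form of the left side at $1_A$ is at most $n\lambda_0|A|\le h|A|$ for $|A|\le m$. Its entries are at most $nB/m$.

For fixed $k$, restrict $M_s\mathbf 1\{s\le\zeta\}$ to pairs with fewer than $k$ earlier updates. These predictable matrices inherit the preceding bounds, because their entries are nonnegative. They therefore satisfy the hypotheses of Lemma A.1 with $\kappa=\rho'\lambda$. The resulting matrix $\Gamma$ satisfies $L^{[k]}(\zeta\wedge t)=L^{[k]}(0)+m\Gamma$. Outside an event of probability $13nK^{-2}$, inequality (7) thus holds at time $\zeta\wedge t$, since $1+\rho'\lambda+O(1/h)<\lambda_0$. This proves (8).

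**Retirement.** Let $d\mathbb Q_e=L_e(t)\,d\mathbb P_\infty$. Under $\mathbb Q_e$, the observations used to update $e$ have density $\ell'$. By (8), $\mathbb Q_e(\zeta\le t)\le13nm/K^2=o(1)$. Put $p=m^2/(K(K-1))$. There are three causes of retirement.

*(a) Reaching $n$ updates.* By (7) with $u=1_{S_s}$,
$$\operatorname{avg}_e\mathbb Q_e(e\text{ is updated at }s,\ s\le\zeta)=\frac{m\,\mathbb E_\infty[1_{S_s}^\top M_s1_{S_s};\,s\le\zeta]}{K(K-1)}\le\lambda p.$$
By Markov's inequality, this cause has average probability at most
$$\frac{\lambda pt}{n}+o(1)=\frac{\lambda t}{(1-2\delta)W}+o(1).$$

*(b) Congestion.* For $s\le\zeta$, let $F$ be the congested set and $D=1_F^\top M_s^\circ1_{S_s}\ge H|F|$. Apply (7) to $1_F+\beta1_{S_s\setminus F}$, where $\beta=2\lambda/H\in[1/h,1]$. This gives
$$\beta D\le\lambda(D/H+\beta^2m),$$
so $D\le4\lambda^2m/H$. The entries set to zero sum to at most $2D$. As in (a), this cause has average probability at most $8\lambda^2pt/H+o(1)=o(1)$.

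*(c) Exceeding $B$.* Consider $n$ i.i.d. observations with density $\ell$. By the law of large numbers, the largest partial product of their values of $\ell$ is at most $m^{1-3\delta/2}$ with probability tending to one. The partial products of $\ell'/\ell$ form a mean-one martingale, so they stay below $n$ with probability at least $1-1/n$. The partial products of $\ell'$ therefore stay below $B$ with probability tending to one. Changing the sampling density to $\ell'$ alters this probability by at most $n\|\ell-\ell'\|_1=o(1)$. This cause thus has probability $o(1)$.

**Stopping.** On $\{\zeta>t\}$, averaging (7) over the indicators of all $m$-sets gives $\operatorname{avg}_eL_e(t)\le2\lambda$. Hence
$$\operatorname{avg}_e\mathbb Q_e(T\le t)\le2\lambda\,\mathbb P_\infty(T\le t)+o(1).$$

Let $\mathbb P'_e$ be $\mathbb P_0^e$ with $\ell'$ in place of $\ell$. If $e$ is live after step $t$, then $\tau_e>t$, and $L_e(t)$ is the likelihood ratio of $\mathbb P'_e$ on $\mathcal F_t$. Therefore
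$$\mathbb P'_e(T\wedge\tau_e>t)\ge\mathbb Q_e(T>t,\ e\text{ is live after step }t).$$
The densities $\ell$ and $\ell'$ have the same marginals. Coupling the first $n$ joint observations of $e$ shows that replacing $\mathbb P'_e$ by $\mathbb P_0^e$ changes the left side by $o(1)$. Combining the bounds proves the proposition. ∎

### B. Separating search from confirmation

We may assume that $D_{\rm P}<\infty$. We may also assume that $\gamma\le\mathbb E_\infty T<\infty$, by truncating $T$ if necessary. Draw $\nu$ with probabilities $\pi_\nu=\mathbb P_\infty(T>\nu)/\mathbb E_\infty T$, the weights of the classical stationary delay. Then draw the data from $\mathbb P_\nu^e(\cdot\mid T>\nu)$, and write $\bar{\mathbb E}^e$ for the resulting expectation.

Let $N_1$ count the times in $(\nu,T]$ at which $e$ is sampled, and let $N_0=T-\nu-N_1$.

**Lemma B.1.** *With $x=\operatorname{avg}_e\bar{\mathbb E}^eN_0$,*
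$$D_{\rm P}\ge\frac{\log\gamma}{I}+x-\frac{\log(1+x)}{I}-C.$$

*Proof:* Let $\Pi_\nu$ be the product of $\ell(X_s^e)$ over the times $s\in(\nu,T]$ at which $e$ is sampled. Put $R_\nu=\sum_{\nu\le k<T}\Pi_k$. By a change of measure, for $\mathcal F_T$-measurable variables $\phi_\nu$,
$$\bar{\mathbb E}^e\phi_\nu=\frac{\mathbb E_\infty\sum_{\nu<T}\Pi_\nu\phi_\nu}{\mathbb E_\infty T}.$$
In particular, $\mathbb E_\infty R_0=\mathbb E_\infty T$. Monotonicity of the logarithm gives
$$\sum_{\nu<T}\Pi_\nu\log R_\nu\ge\int_0^{R_0}\log y\,dy=R_0\log R_0-R_0.$$
Jensen's inequality now yields $\bar{\mathbb E}^e\log R_\nu\ge\log\gamma-1$.

Let $Z_j$ be the log-likelihood ratio of the first $j$ post-change joint observations of $e$, extended to an infinite random walk. Wald's identity gives $\bar{\mathbb E}^e\log\Pi_\nu=I\,\bar{\mathbb E}^eN_1$. Moreover,
$$\frac{R_\nu}{\Pi_\nu}\le(1+N_0)\sum_{j\ge0}e^{-Z_j}\le(1+N_0)\Big(\sum_{j\ge0}e^{-Z_j/2}\Big)^2.$$
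The last sum has mean $(1-e^{-b})^{-1}$. Hence
$$I\,\bar{\mathbb E}^eN_1\ge\log\gamma-\log(1+\bar{\mathbb E}^eN_0)-C.$$
Average over $e$, using concavity and $D_{\rm P}\ge\bar{\mathbb E}^e(N_0+N_1)$. ∎

### C. Proof of Theorem III.1

Given $\mathcal F_\nu$, on $\{T>\nu\}$, the continuation of a policy is again a policy. Apply Proposition 1 to it, counting $\tau_e$ from $\nu$. We have
$$\sum_\nu\pi_\nu\,\mathbb P_\infty(T-\nu\le t\mid T>\nu)=\frac{\mathbb E_\infty(T\wedge t)}{\mathbb E_\infty T}\le\frac t\gamma. \tag{9}$$
Also $N_0\ge((T-\nu)\wedge\tau_e)-n$. With $t_*=(1-2\delta)W/\lambda$, it follows that
$$x\ge\sum_{0\le t<t_*}\Big(1-\frac t{t_*}-o(1)\Big)-n=\frac{t_*}{2}-o(W).$$
Apply Lemma B.1, and then let $\delta\downarrow0$ and $\lambda\downarrow1/(1-\rho)$. ∎

## Appendix C. False Alarm Control and a General Delay Bound

This appendix applies to any search of deterministic length $t_0$ that is followed by the confirmation phase of Section IV-A.

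*Proof of Theorem IV.1:* We use the standard Shiryaev–Roberts comparison, as in [3]. Let $\ell_t=\ell(X_t^{\hat e})$ during confirmations and $\ell_t=1$ otherwise. Put $R_0=0$ and $R_t=(1+R_{t-1})\ell_t$. Then $R_t-t$ is a $\mathbb P_\infty$-martingale, and $e^{Y_t}\le R_t\vee1$ by induction. If $\mathbb E_\infty T<\infty$, optional stopping and Fatou's lemma give $\mathbb E_\infty T\ge\mathbb E_\infty R_T\ge\gamma$. ∎

For the delay, let the sampling continue regardless of the alarm. Number the visits so that visit $0$ contains time $\nu+1$. Let $J$ be the index of the visit that never ends, or $\infty$ if every visit ends.

**Lemma C.1.** *Under $\mathbb P_\nu^e$, the following hold.*

1. *A confirmation of $e$ that starts after the change ends with conditional probability at most $1/K$.*
2. *We have*
$$\mathbb E_\nu^e[(T-\nu)^+\mid\mathcal F_\nu]\le\frac{\log\gamma}{I}+(t_0+C\log K)\big(1+\mathbb E_\nu^e[J\mid\mathcal F_\nu]\big).$$

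*Proof:* If (2) occurs, then $Z_k-Z_j\le-\alpha Z_j-d$ for some $j<k$. For fixed $j$, the process $e^{-(Z_k-Z_j)}$ is a mean-one martingale. The maximal inequality and a union bound over $j$ bound the probability of ending by
$$e^{-d}\sum_{j\ge0}\Big(\iint\ell^{1-\alpha}\Big)^j=\frac1K.$$

For the second claim we use two facts about random walks whose increments have finite variance. With drift $\theta>0$, the mean time to reach $y\ge0$ is at most $y/\theta+C$ [12]. With negative drift, the supremum has finite mean [13].

Condition on $\mathcal F_\nu$, and assume that $T>\nu$ and $\mathbb EJ<\infty$. Let $N_{\rm f}$ count the post-change steps spent confirming pairs other than $e$. Their log-likelihood increments are i.i.d. with mean $-I_0$. A confirmation in progress at time $\nu$ has current value at most $Y_\nu$. Its distance to the boundary in (2) is therefore at most $\alpha Y_\nu+d$. A new confirmation starts at distance $d$. The boundary never decreases, so
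$$\mathbb EN_{\rm f}\le\frac{\alpha Y_\nu}{I_0}+C(1+\mathbb EJ)\log K.$$
Let $F$ be the sum of the negative parts of these increments. Then $\mathbb EF=c_-\mathbb EN_{\rm f}$.

Concatenate the post-change confirmation increments of $e$ into a random walk $(Z'_k)$ with drift $I$. After $k$ of them, $Y\ge Y_\nu+Z'_k-F$. Let $\tau$ be the first time at which $Z'$ reaches $\log\gamma-Y_\nu$, and put
$$F'=\sup_{k\ge0}\big(kI/2-Z'_{\tau+k}+Z'_\tau\big).$$
At most $\tau+2(F+F')/I+1$ confirmation steps on $e$ are needed for the alarm. Since $\mathbb EF'\le C$,
$$\mathbb E(T-\nu)\le\frac{\log\gamma-Y_\nu}{I}+\Big(1+\frac{2c_-}{I}\Big)\mathbb EN_{\rm f}+t_0(1+\mathbb EJ)+C.$$
By the choice of $\alpha$, the terms containing $Y_\nu$ cancel. ∎

## Appendix D. Proof of the Asymptotic Upper Bound

**Success of a visit.** Consider a visit that starts after the change, to a unit containing $e$. When the two affected sources share a block, their signs agree with probability $(1+\rho_g)/2$. The number of positive signs in the block differs from $m'/2$ by $O(\sqrt m)$ in expectation. A given source is therefore put in the half opposite to its sign with probability $O(m^{-1/2})$. So the pair ends up in one half with probability $\sigma=(1+\rho_g)/2+o(1)$.

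Two distinct halves are merged with probability $1/(2G-1)$. The gaps between rounds in which $e$ is sampled are thus i.i.d., with second moment $O(G^2)$ and mean
$$\sigma+(1-\sigma)(2G-1)=(1-\rho_g+o(1))G.$$
The first such round has mean $O(G)$. By Chebyshev's inequality, screening samples $e$ at least $n_+$ times with probability $1-o(1)$. By the law of large numbers, its likelihood ratio then reaches $m^{1+2\varepsilon}$ with probability $1-o(1)$.

The likelihood ratio of every other pair is a mean-one martingale. The expected number of other pairs reaching the threshold is at most $G^2m^{1-2\varepsilon}$, so the list overflows with probability at most $m^{-\varepsilon}$.

By Chernoff's bound, a log-likelihood ratio based on $k$ new observations is zero or has the wrong sign with probability at most $e^{-bk}$, under either law. Selection therefore fails with probability at most $1/K$. Together with Lemma C.1, this shows that the visit selects $e$ and never ends with conditional probability $1-o(1)$, uniformly in the past.

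**Length of a search.** Selection takes $O((G^2m^{-\varepsilon}+1)\log K)=o(W)$ steps. Each screening round takes $G$ steps. Hence
$$t_0=(1+o(1))(1+\varepsilon)(1+3\varepsilon)(1-\rho_g)\frac{W}{r^2}. \tag{10}$$

**Number of visits.** Let $J_1$ be the first positive index whose scheduled unit contains $e$. Every full cycle includes such a unit. Hence $J_1\le r^2+r$ and $\mathbb E_\nu^e[J\mid\mathcal F_\nu]\le J_1+o(1)$. Lemma C.1 and (10) give the bound on $D_{\rm L}$.

Before the change, the relabeled observations are independent of the initial permutation. Given $T>\nu$ and the position in the cycle, the labels of $e$ are therefore a uniform pair in $[K]$. A specified unit contains them with probability at most $(1+o(1))/r^2$. Consequently,
$$\mathbb E_\nu^e[J_1\mid T>\nu]\le\frac{1+o(1)}{r^2}\sum_{j=1}^{r^2+r}j=\frac{r^2}{2}+O(r)+o(1).$$
Lemma C.1 and (10) give the bound on $D_{\rm P}$. None of the error terms depends on $\gamma$. ∎

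## Appendix E. Proof of the Non-asymptotic Bounds

### A. Lower bound

Let $\tau_e$ now be the first post-change time at which $e$ is sampled, counted from $\nu$. Until then, the observations have their pre-change law. One step samples at most a fraction $(m/K)^2$ of the pairs. By (9), the quantity $x$ of Lemma B.1 satisfies
$$x\ge\sum_{t\ge0}\Big(1-\frac{tm^2}{K^2}-\frac t\gamma\Big)^+-1\ge\frac{K^2}{4m^2}-1.$$
That lemma bounds the excess delay from below by $x/2-C$, as required.

### B. A covering lemma

Put $v=m\wedge\log K$ if $m\le\sqrt K$, and $v=1$ otherwise. The next proof uses Lupanov's method of covering a graph by complete bipartite graphs; see [14].

**Lemma E.1.** *Let $0<q\le1$. Any family of at most $qK^2$ pairs can be covered by $C\big(1+K^2\sqrt q/(mv)\big)$ sets of size $m$, where $C$ is absolute.*

*Proof:* If $v\sqrt q\le8$, it suffices to put $\lfloor m/2\rfloor$ pairs in each set.

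Otherwise $m\le\sqrt K$. Put $j=\lfloor v\sqrt q/8\rfloor$. Then $v\sqrt q/16\le j\le m/8$ and $j/q\le K$. Partition $[K]$ into at most $3Kq/j$ strips of size at most $j/q$. Each strip has at most $(e/q)^j\le e^{v/4}\le K^{1/4}$ subsets of size at most $j$.

For each source and each strip, cut the partners of that source in the strip into as few pieces of size at most $j$ as possible. This produces at most $5qK^2/j$ pieces. For each subset that occurs as a piece, divide the sources that produced it into groups of $\lfloor m/2\rfloor$, with at most one smaller group. A group together with its piece has at most $m$ elements. These sets cover the family, and their number is at most
$$\frac{15qK^2}{jm}+\frac{3qK^{5/4}}{j}\le\frac{288K^2\sqrt q}{mv}.\qquad ∎$$

### C. Upper bound

We use successive elimination. Put $R=2+m/v\ge3$, $q_k=R^{-2^k}$ and $n_k=\lceil2b^{-1}\log(1/q_k)\rceil$. Start with the list of all pairs.

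At stage $k\ge1$, cover the list by sets of size $m$ and sample each set $n_k$ times. Using $n_k$ new observations per pair, retain the pairs with positive log-likelihood ratio, up to a maximum of $\lfloor q_kK^2\rfloor+1$. Stop after the first stage with $q_kK^2<1$. The remaining pair, or an arbitrary one if none remains, is the candidate.

After the change, Chernoff's and Markov's inequalities show that stage $k$ loses $e$ with probability at most $q_k^2+q_k$. These probabilities sum to at most $1/4$.

The first stage needs $O(K^2/m^2)$ sets, obtained by joining groups of size $\lfloor m/2\rfloor$ in pairs. By Lemma E.1, stage $k+1$ needs at most
$$C\Big(1+\frac{K^2}{m^2}R^{1-2^{k-1}}\Big)$$
sets. We have $n_k=O(2^k\log R)$, and the sum of $n_k$ over the stages performed is $O(\log K)$. The search therefore has length
$$t_0\le C\Big(\frac{K^2}{m^2}\log R+\log K\Big).$$

Use this search in every visit. Each visit that starts after the change never ends with conditional probability at least $3/8$, so $\mathbb E_\nu^e[J\mid\mathcal F_\nu]\le8/3$. Treating $m\le\sqrt K$ and $m>\sqrt K$ separately shows that
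$$\frac{K^2}{m^2}\log R+\log K\le C\,\frac{K^2}{m^2}\log\Big(2+\frac m{\log K}\Big).$$
The false alarm bound of Appendix C and Lemma C.1 complete the proof of Theorem IV.4. ∎
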